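# The Sparse Constant of an Integer Linear System under $l_p$ Minimization Can Be Exponentially Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Peng, and Yue attached to an underdetermined system $AX=b$ a sparse constant, below which the sparsest minimizer of $\|X\|_p^p$ is unique up to the signs and order of its entries. We ask how small this constant can be for at most $m$ equations with integer data bounded by $H$. The related threshold for equivalence with $l_0$ minimization is always at least of order $1/(m^2\ln(mH))$. We prove the following. (1) As $m\to\infty$ and $\ln H/\ln m\to\infty$, the sparse constant can be as small as $H^{-(1-o(1))m^2}$. This exponent is sharp among systems whose sparsest solutions are integer vectors and are distinguished, up to signs and order, by the absolute products of their nonzero entries. (2) With $n$ unknowns and data in $\{0,\pm1\}$, it can be as small as $2^{-cn^2}$. (3) Without the condition on products, a bound $H^{-C}$ for systems with at most five equations and a 3-sparse solution is equivalent to a quantitative problem of four exponentials type. A computable positive bound for all integer systems exists if and only if homogeneous polynomial relations among logarithms of primes are decidable.

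## 1. Introduction

A basic task in compressed sensing is to find sparse solutions of $AX=b$, where $A$ is an $m\times n$ matrix of full row rank, $m<n$, and $b\ne0$. The direct formulation is

$$(P_0)\quad \min_X\ \|X\|_0\quad\text{s.t.}\quad AX=b,\tag{1}$$

where $\|X\|_0$ counts the nonzero entries of $X$. This problem is NP-hard [1]. A widely studied substitute (see, e.g., [2, 3]) is

$$(P_p)\quad \min_X\ \|X\|_p^p=\sum_i|x_i|^p\quad\text{s.t.}\quad AX=b,\qquad 0<p<1.\tag{2}$$

Two kinds of results describe $(P_p)$ for small $p$. The first says that every optimal solution of $(P_p)$ solves $(P_0)$ [4, 5]. Explicit thresholds for this are available [5–7]. For integer data bounded by $H$, the estimate of [5] gives a threshold of order at least $1/(m^2\ln(mH))$.

The second kind concerns which solution is selected. Li, Peng, and Yue [8] introduced a *sparse constant* with three properties. Below it, sparsity is monotone in $p$, the sparsest optimal solution is unique up to absolute value permutation, and optimal solutions persist on intervals of exponents. Yang, Chen, and Xiang [7, Theorem 2.2] proved that the whole optimal set is independent of $p$ for small $p$, also in the presence of an $l_1$ noise constraint. Both arguments compare power sums of logarithms, and both are qualitative. We know of no earlier estimate of the size of either constant.

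Can the sparse constant be bounded below in the same way as the equivalence threshold? We show that it cannot. Call a system *integral* if its sparsest solutions are integer vectors. Call it *separated* if any two sparsest solutions with the same absolute product of nonzero entries are absolute value permutations of each other. Our results for integer data bounded by $H$ are as follows.

(1) Let $m\to\infty$ and $\ln H/\ln m\to\infty$. The worst sparse constant among separated integral systems with at most $m$ equations is $H^{-(1+o(1))m^2}$. Among all separated systems, the exponent is determined within a factor of two (Theorems 4 and 7, Corollary 8).

(2) There are systems with $n$ unknowns, $n-1$ equations, and data in $\{0,\pm1\}$ whose sparse constant is at most $2^{-cn^2}$. With at most three unknowns in each equation, it can still be at most $2^{-cn^{3/2}}$ (Theorem 9).

(3) Removing separation is a problem in transcendental number theory. For at most five equations and sparsity at most three, a lower bound $H^{-C}$ is equivalent to a bound of the same form for nonzero $2\times2$ determinants of logarithms of rationals (Theorem 10). In general, a computable positive lower bound exists if and only if homogeneous relations among logarithms of primes are decidable (Theorem 11).

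All of these statements also hold for the stabilization constant of [7] in the noiseless case.

## 2. The Sparse Constant of an Integer Linear System

Two vectors are *absolute value permutations* of each other if they agree up to the signs and order of their entries. Let $S_p$ be the set of optimal solutions of $(P_p)$. We use two constants.

- $\sigma(A,b)$ is the supremum of all $\gamma\le1$ such that $S_p$ is the same for all $p\in(0,\gamma)$.
- $\Gamma(A,b)$ is the supremum of all $\gamma\le1$ such that, for each $p\in(0,\gamma)$, the sparsest elements of $S_p$ are absolute value permutations of one another.

The functions $p\mapsto a^p$, $a>0$, are linearly independent on every interval. Hence solutions that are optimal throughout a common interval are absolute value permutations of each other. All three conclusions of [8] therefore hold below $\sigma$, the third vacuously, while uniqueness fails on every interval $(0,\gamma)$ with $\Gamma<\gamma\le 1$. So the best possible sparse constant lies in $[\sigma,\Gamma]$. We prove lower bounds for $\sigma$ and upper bounds for $\Gamma$.

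A system has *height at most $H$* if all entries of $A$ and $b$ are integers of absolute value at most $H$. A solution is *basic* if the columns indexed by its support are independent. Sparsest solutions are basic.

**Lemma 1** (see [5, 7]). *Consider a system of height at most $H$ with at most $m$ equations, where $m\ge2$. Put $\Delta=(\sqrt m\,H)^m$.*

*(1) For $0<p<1$, the set $S_p$ is nonempty and consists of basic solutions.*

*(2) The nonzero entries of a basic solution with $s$ nonzeros have the form $D_i/D$, where $D_i$ and $D$ are nonzero integers of absolute value at most $(\sqrt s\,H)^s\le\Delta$.*

*(3) If $0<p<1/(4m\ln\Delta)$, then $S_p$ consists of sparsest solutions.*

*Proof.* Existence follows from coercivity, and the rest of (1) is [7, Theorem 2.1(ii)]. Part (2) follows from Cramer's rule and Hadamard's inequality. For (3), let $k$ be the least sparsity. A sparsest solution costs at most $k\Delta^p$, and a denser basic solution costs at least $(k+1)\Delta^{-p}$. Finally, $\Delta^{2p}<e^{1/(2m)}\le1+1/k$. □

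In [8] the sparse constant is derived from Theorem 4 of that paper. That theorem asserts that, for all sufficiently small $t$, the derivatives $\partial_t\|X\|_t$ of any two solutions differ. The next example explains why we define the constant through its consequences instead.

*Example 2.* Consider $x_1+x_2=1$, with solutions $X(s)=(s,1-s)$. Fix any $t\in(0,1)$ and put $q_i=|x_i|^t/\|X\|_t^t$. Then

$$\partial_t\|X\|_t=\frac{\|X\|_t}{t^2}\,(q_1\ln q_1+q_2\ln q_2).\tag{3}$$

This is continuous in $s$, zero at $s=0$, and negative for $0<|s|<1/2$. Hence it takes equal values at some $s<0<s'<1/2$. Since $\|X(s)\|_1>1=\|X(s')\|_1$, these solutions are not absolute value permutations of each other. Thus the assertion fails as stated. The three conclusions of [8] remain valid for small $p$, because $\sigma>0$ by [7].

For $X,Y\in\mathbf R^k$ with nonzero entries, define

$$F(p)=\|X\|_p^p-\|Y\|_p^p,\qquad d_j=F^{(j)}(0)=\sum_i\ln^j|x_i|-\sum_i\ln^j|y_i|.\tag{4}$$

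Multiplying both vectors by the same nonzero number does not change the sign of $F$. The following lemma is a quantitative form of the comparison in [8] and [7, Lemma 2.4].

**Lemma 3.** *Let $L>0$, and suppose that all $|x_i|$ and $|y_i|$ lie in $[e^{-L},e^L]$. For $j\ge1$ and $0\le p\le1/L$,*

$$\Big|F(p)-\sum_{i=1}^j\frac{d_i\,p^i}{i!}\Big|\le\frac{6k(Lp)^{j+1}}{(j+1)!}.\tag{5}$$

*If $X$ is not an absolute value permutation of $Y$, then the least $j$ with $d_j\ne0$ satisfies $1\le j\le k$, and $F$ has the sign of $d_j$ for*

$$0<p<\frac{|d_j|}{3kL^{j+1}}.\tag{6}$$

*Proof.* On $[0,1/L]$ we have $|F^{(j+1)}|\le2ekL^{j+1}$, which gives (5). By Newton's identities, $k$ numbers are determined up to order by their first $k$ power sums. This gives $j\le k$. Since $|d_j|\le2kL^j$, condition (6) implies $p<1/L$. It also makes the remainder in (5) smaller than $|d_j|p^j/j!$. □

We will repeatedly use the elementary inequality

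$$|\ln(N/N')|\ge 1/\max(N,N')\quad\text{for distinct positive integers }N,N'.\tag{7}$$

**Theorem 4.** *If the system in Lemma 1 is separated, then*

$$\sigma(A,b)\ge\frac{\Delta^{-2m}}{12m\ln^2\Delta}.\tag{8}$$

*If it is also integral, then $\Delta^{-2m}$ may be replaced by $\Delta^{-m}$.*

*Proof.* Take two sparsest solutions that are not absolute value permutations of each other, and discard their zero entries. After multiplication by the product of their two denominators, both are integer vectors bounded by $U=\Delta^2$. In the integral case no multiplication is needed, and we take $U=\Delta$.

Their absolute products are distinct integers not exceeding $U^m$, so $|d_1|\ge U^{-m}$. By Lemma 3 with $L=2\ln\Delta$, their order is constant for $0<p<U^{-m}/(12m\ln^2\Delta)$. By Lemma 1(3), only sparsest solutions are optimal in this range. Hence $S_p$ is constant there. □

We now turn to constructions. Call a vector $X$ of positive integers with $x_1=1$ *$H$-definable* if it spans the kernel of an integer matrix with entries bounded by $H$. This property is preserved when we append a copy of an entry, or a sum of entries in distinct positions.

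Two $H$-definable vectors $X,Y$ of length $k$ can be placed in one system. Choose defining matrices $B,B'$ with $k-1$ independent rows each, and consider

$$B\xi=0,\qquad B'\zeta=0,\qquad \xi_1+\zeta_1=1.\tag{9}$$

This is a $(2k-1)\times2k$ system of full row rank and height at most $H$. Its solutions are $(tX,(1-t)Y)$ for $t\in\mathbf R$. Its only basic solutions are $(X,0)$ and $(0,Y)$. Therefore, if $X$ is not a permutation of $Y$, every zero of $F$ in $(0,1)$ is an upper bound for $\Gamma$.

**Lemma 5.** *Let $X,Y$ be $H$-definable vectors of length $s$ with entries at most $e^L$, where $L\ge2$. Put $k=s+5$, and suppose that*

$$0<|d_1|\le\frac1{50kL^3},\qquad |d_2|\le\frac14.\tag{10}$$

*Then they extend to $H$-definable vectors of length $k$ that have different products and equal $l_p$-norms for some $p\in(0,4|d_1|)$.*

*Proof.* Exchanging the vectors if necessary, let $d_1=-\delta<0$. Append $(1,2,2,1,4)$ to $X$ and $(1,2,2,2,2)$ to $Y$. Each new entry is a copy of an earlier entry or a sum of two earlier entries.

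This leaves $d_1$ unchanged and increases $d_2$ by $2\ln^22$, so now $d_2>0.7$. Thus $F(p)<0$ for small $p>0$. At $p=4\delta$, inequality (5) gives

$$F(p)\ge-\delta p+0.35p^2-kL^3p^3\ge(-0.25+0.35-0.08)\,p^2>0.\tag{11}$$

Hence $F$ has a zero in $(0,4\delta)$. □

**Lemma 6.** *Suppose that there are $N$ vectors with pairwise different products, each $H$-definable, of length at most $k-5$, and with entries at most $e^L$, where $L\ge2$. If $N\ge500k^3L^6$, then two $H$-definable vectors of length $k$ have different products and equal $l_p$-norms for some $0<p<40k^2L^3/N$.*

*Proof.* Pad the vectors with ones to length $k-5$. The sums $\sum_i\ln^2x_i$ lie in $[0,kL^2]$. Hence, for at least $N/(5kL^2)\ge2$ of the vectors, they lie in one interval of length $1/4$. The logarithms of the products of these vectors are distinct points of $[0,kL]$. Two of them differ by at most $10k^2L^3/N\le1/(50kL^3)$. Apply Lemma 5. □

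To match Theorem 4, we need about $H^{m^2}$ definable vectors with different products. We will use vectors whose entries are mostly primes of size about $H^m$, and define them by their short integer relations. These relations are supplied by a theorem of Bombieri and Vaaler [9]. In the case of one equation, it states that for every nonzero $v\in\mathbf Z^{r+1}$ there are linearly independent $w_1,\dots,w_r\in\mathbf Z^{r+1}$ with

$$w_j\cdot v=0\quad(1\le j\le r),\qquad \prod_{j=1}^r\|w_j\|_\infty\le\|v\|_2.\tag{12}$$

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there are $m_0$ and $C$ with the following property. For all integers $m\ge m_0$ and $H\ge m^C$, there is a separated integral system of height at most $H$, with at most $m$ equations, at most $2m$ unknowns, and exactly two sparsest solutions, such that*

$$\Gamma(A,b)\le H^{-(1-\varepsilon)m^2}.\tag{13}$$

*Proof.* Put $\eta=\varepsilon/7$ and $C=2/\eta$. Define

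$$\begin{gathered}h=\lfloor H^{1-\eta}\rfloor,\qquad T=\lfloor H^{1-2\eta}\rfloor,\\ r=\lfloor(1-2\eta)m\rfloor,\qquad k=\lfloor(1-\eta)m\rfloor,\qquad W=(3T)^{r+2}.\end{gathered}\tag{14}$$

All estimates below hold for sufficiently large $m$, uniformly in $H\ge m^C$.

*Firstly, we find many sets of primes with no very short relation.* Let $P$ be the number of primes in $(W/2,W]$. By the prime number theorem and the inequality $3T\ge1.2(2T+1)$,

$$P\ge\frac{W}{3\ln W}\ge\frac{(3T)^{r+1}}{3(r+2)}\ge2(2T+1)^{r+1}+r.\tag{15}$$

Choose distinct primes $v_1,\dots,v_r$ from this interval uniformly at random, and put $v=(1,v_1,\dots,v_r)$. Fix a nonzero integer vector $w$. If $w$ is supported on the first position, then $w\cdot v\ne0$. Otherwise, condition on all primes except one that has a nonzero coefficient. This shows that $w\cdot v=0$ has probability at most $1/(P-r+1)$.

Call a set of $r$ primes *good* if every nonzero integer relation $w\cdot v=0$ has $\|w\|_\infty>T$. By (15) and a union bound, at least half of the $\binom Pr$ sets are good.

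*Secondly, we extend each good set to a short $h$-definable vector.* Take $w_1,\dots,w_r$ as in (12), and define integers $\nu_j\ge0$ by $h^{\nu_j}\le\|w_j\|_\infty<h^{\nu_j+1}$. Then

$$\|w_j\|_\infty\ge T\,(h/T)^{\nu_j}.\tag{16}$$

For $\nu_j\ge1$ this follows from the definition, and for $\nu_j=0$ it follows from goodness. Put $E=\sum_j\nu_j$. Multiplying the inequalities (16) and using (12), we obtain

$$(h/T)^E\le\sqrt{r+1}\;W/T^r=\sqrt{r+1}\;3^{r+2}T^2\le4^mH^2.\tag{17}$$

Since $h/T\ge H^{\eta/2}$,

$$E\le\frac2\eta\Big(\frac{m\ln4}{\ln H}+2\Big)\le\frac{\eta m}2.\tag{18}$$

Consider one relation $w=w_j$, with $\nu=\nu_j$. Write $w=\sum_{l=0}^{\nu}h^lw^{(l)}$, where the $w^{(l)}$ are integer vectors with entries bounded by $h-1$. For an unknown vector $V\in\mathbf R^{r+1}$, replace the equation $w\cdot V=0$ by

$$z_l=hz_{l+1}+w^{(l)}\cdot V\quad(0\le l\le\nu),\qquad z_0=z_{\nu+1}=0.\tag{19}$$

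Here $z_1,\dots,z_\nu$ are new unknowns. These equations are solvable exactly when $w\cdot V=0$, and they then determine the $z_l$. At $V=v$, downward induction shows that the $z_l$ are integers. Upward induction in the identity $z_{l+1}=(z_l-w^{(l)}\cdot v)/h$ gives $|z_l|\le(r+1)W$.

Do this for all $r$ relations. The resulting homogeneous system has coefficients bounded by $h$, and its solution space is the line spanned by $v$ together with the values $z_l$. Delete the columns belonging to zero entries, and change the signs of the columns belonging to negative entries. We obtain an $h$-definable vector that contains the chosen primes. Its length is at most $r+1+E\le k-5$, and its entries are at most $(r+1)W<(W/2)^2$.

*Thirdly, we count products.* Each entry of such a vector is divisible by at most one prime in $(W/2,W]$. Its product is therefore divisible by at most $m$ of these primes. So one product arises from at most $2^m$ good sets. The number $N$ of different products thus satisfies

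$$N\ge2^{-m-1}\binom Pr\ge2^{-m-1}(P/r)^r\ge2^{-m-1}T^{r^2}\ge H^{(1-6\eta)m^2}.\tag{20}$$

The last step uses $(1-2\eta)^3>1-6\eta$.

Apply Lemma 6 with height $h$ and $L=2\ln W=O(m\ln H)$, and form the system (9). Call it $A_0X=b_0$. Its two basic solutions are integer vectors with complementary supports of size $k$ and different products. Their $l_{p_0}$-norms agree at some exponent

$$0<p_0\le H^{-(1-7\eta)m^2}.\tag{21}$$

*Finally, we reduce the number of equations from $2k-1$ to at most $m$.* Call a set $I$ of $k$ columns *mixed* if it is neither of the two supports. The kernel of $A_0$ is spanned by a vector with no zero entry, and no solution is supported in a mixed set. Hence, for mixed $I$, the matrix $M_I=((A_0)_I,\ b_0)$ has rank $k+1$.

Let $Q=\lceil9^{1/\eta}\rceil$, and let $R$ be an $m\times(2k-1)$ matrix with independent entries uniform in $\{1,\dots,Q\}$. Reveal the rows of $RM_I$ one at a time. While the previous rows span a proper subspace of $\mathbf R^{k+1}$, the next row lies in that subspace with probability at most $1/Q$. Indeed, this event imposes a nontrivial linear equation on a row of $R$. If the final rank is at most $k$, the event occurs at least $m-k\ge\eta m$ times. Thus

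$$\Pr\{\operatorname{rank}RM_I\le k\}\le2^mQ^{-(m-k)}\le(2/9)^m.\tag{22}$$

There are at most $4^m$ mixed sets, so some $R$ gives rank $k+1$ for all of them.

Take $A=RA_0$ and $b=Rb_0$, and remove dependent equations. The height is at most $2mQh\le H$. No solution is supported in a mixed set, and every set of fewer than $k$ columns lies in a mixed set. So the least sparsity is $k$, and only the two original supports attain it. A sparsest solution is determined by its support. The sparsest solutions are therefore exactly the two original ones, and the system is separated and integral.

Since $p_0<1/(4m\ln\Delta)$, Lemma 1(3) shows that both belong to $S_{p_0}$. They are not absolute value permutations of each other, so $\Gamma\le p_0$. □

**Corollary 8.** *Let $m\to\infty$ and $\ln H/\ln m\to\infty$. Over separated integral systems with at most $m$ equations and height at most $H$, the infimum of each of $\sigma$ and $\Gamma$ is*

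$$H^{-(1+o(1))m^2}.\tag{23}$$

*Over all separated systems with these parameters, each infimum lies between $H^{-(2+o(1))m^2}$ and $H^{-(1-o(1))m^2}$.*

*Proof.* Here $\Delta^m=H^{(1+o(1))m^2}$. Apply Theorems 4 and 7 and the inequality $\sigma\le\Gamma$. □

Large coefficients are not needed for exponential smallness. Part (2) of the next theorem uses the classical counting argument for the Prouhet–Tarry–Escott problem [10, Chapter XXI].

**Theorem 9.** *There is an absolute constant $c>0$ such that each of the following holds for infinitely many $n$, for some separated integral $(n-1)\times n$ system with data in $\{0,\pm1\}$.*

*(1) $\Gamma(A,b)\le2^{-n^2/16+O(n\ln n)}$.*

*(2) Each equation involves at most three unknowns, and $\Gamma(A,b)\le2^{-cn^{3/2}}$.*

*Proof.* (1) Start with $1,1,2,4,\dots,2^{r-1}$, in which each entry after the first is the sum of its predecessors. Append any $r$ distinct odd primes below $2^r$, using their binary expansions. These vectors are 1-definable. By the prime number theorem, they have $2^{r^2-O(r\ln r)}$ different products. Apply Lemma 6 with $k=2r+6$ and $L=r$, and form (9). It has $n=4r+12$ unknowns.

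(2) Let $M$ be large and $q=(M+1)^2$. There are at least $q^q$ subsets of size $q$ in $\{1,\dots,q^2\}$. The list of their first $M$ power sums takes at most $\prod_{j=1}^Mq^{2j+1}=q^{q-1}$ values. Hence two different subsets $\{a_i\}$ and $\{a_i'\}$ have the same first $M$ power sums.

The polynomial $\prod_i(z+a_i)-\prod_i(z+a_i')$ is nonzero and has degree less than $q$. So it is nonzero at some $Z=2^l$ with $q\le l\le2q$. Begin both $X$ and $Y$ with

$$1,1,2,2,\dots,Z/2,Z/2,Z;\qquad 2,3,\dots,q;\qquad Z+q,Z+2q,\dots,Z+q^2.\tag{24}$$

Append the numbers $Z+a_i$ to $X$ and the numbers $Z+a_i'$ to $Y$. Every entry after the first is a copy of an earlier entry or a sum of two earlier entries. The length is at most $7q$, and we may take $L=2q$.

In the series for $\sum_i\ln(1+a_i/Z)-\sum_i\ln(1+a_i'/Z)$, the first $M$ terms cancel. Therefore

$$0<|d_1|\le2q\,(q^2/2^q)^{M+1}=2^{-(1-o(1))q^{3/2}}.\tag{25}$$

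Also $|d_2|\le2Lq^3/Z\to0$. Lemma 5 and (9) give the required system, with $2q\le n\le14q+10$. □

The systems in part (2) can be written down with $O(n\ln n)$ bits. Thus $\ln(1/\Gamma)$ is not even bounded by a constant times the length of a sparse encoding of the input.

It remains to examine the separation hypothesis. The *height* of a positive rational in lowest terms is the larger of its numerator and denominator. For integers $H\ge2$, let $\omega(H)$ be the least nonzero value of

$$|\ln a_1\ln a_2-\ln a_3\ln a_4|\tag{26}$$

over positive rationals $a_i$ of height at most $H$. Note that $\omega(H)\le\ln^22<1$.

The four exponentials conjecture [11] predicts that such a determinant vanishes only when its rows or its columns are linearly dependent over $\mathbf Q$. To our knowledge, this is open even for rational $a_i$, and no explicit positive lower bound for the function $\omega$ is known.

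Let $\Gamma_3(H)$ be the infimum of $\Gamma(A,b)$ over systems of height at most $H$ that have at most five equations and a solution with at most three nonzeros.

**Theorem 10.** *There is an absolute constant $c>0$ such that, for all integers $H\ge2$,*

$$\Gamma_3(H)\ge cH^{-19}\,\omega(729H^{12}),\qquad \omega(H)\ge\min\Big\{H^{-16},\ \frac{\Gamma_3(H^8)}{4H^4}\Big\}.\tag{27}$$

*Consequently, $\Gamma_3(H)$ has a lower bound of the form $H^{-C}$ if and only if $\omega(H)$ has one. The same holds with $\sigma$ in place of $\Gamma$.*

*Proof.* It suffices to prove the first inequality for $\sigma$ and the second for $\Gamma$.

For the first, take two sparsest solutions that are not absolute value permutations of each other. Discard zeros and signs, multiply by the product of the denominators, and pad with ones. We obtain two triples of positive integers bounded by $U=27H^6$. Let $u_i$ and $v_i$ be their logarithms. There are three cases.

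(1) If $d_1\ne0$, then $|d_1|\ge U^{-3}$ by (7).

(2) If $d_1=0$ and $d_2\ne0$, then

$$d_2=\sum_{i=1}^2(u_i-v_i)(u_i+v_i-u_3-v_3),\tag{28}$$

so $|d_2|\ge\omega(U^2)$.

(3) If $d_1=d_2=0$, then the cubics $\prod_i(t-u_i)$ and $\prod_i(t-v_i)$ differ by a nonzero constant. Evaluating at $t=u_1$ and using Newton's identities gives

$$d_3=3(u_1u_2u_3-v_1v_2v_3)=3\prod_{i=1}^3(u_1-v_i).\tag{29}$$

Hence $|d_3|\ge3U^{-3}$ by (7).

In every case, Lemma 3 shows that the order of the two solutions is constant for $0<p<U^{-3}\omega(U^2)/(9\ln^4U)$. Together with Lemma 1(3), this proves the first inequality.

For the second, we may assume $\omega(H)\le H^{-16}$. Choose logarithms $\alpha_1,\alpha_2,\beta_1,\beta_2$ of rationals of height at most $H$ such that $\theta=\alpha_1\beta_1+\alpha_2\beta_2$ satisfies $|\theta|=\omega(H)$. Put $K=\alpha_1\alpha_2(\alpha_1+\alpha_2)$.

If $K=0$, then $\theta$ equals $\alpha_1\beta_1$, $\alpha_2\beta_2$, or $\alpha_1(\beta_1-\beta_2)$. By (7) this gives $|\theta|\ge H^{-3}$, a contradiction. So $K\ne0$, and (7) gives $|K|\ge H^{-4}$.

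For $\lambda\in\{1,2\}$ and $\mu\in\{\pm1\}$, let $X,Y$ be the positive rational triples whose logarithms are

$$\begin{aligned}u&=(\mu\beta_1+\lambda\alpha_1,\ \mu\beta_2+\lambda\alpha_2,\ -\lambda(\alpha_1+\alpha_2)),\\ v&=(\mu\beta_1-\lambda\alpha_1,\ \mu\beta_2-\lambda\alpha_2,\ \lambda(\alpha_1+\alpha_2)).\end{aligned}\tag{30}$$

Their entries have height at most $H^4$. Direct expansion gives

$$d_1=0,\qquad d_2=4\lambda\mu\theta,\qquad d_3=6\lambda(\alpha_1\beta_1^2+\alpha_2\beta_2^2)-6\lambda^3K.\tag{31}$$

Twice the value of $d_3$ at $\lambda=1$, minus its value at $\lambda=2$, equals $36K$. So we can choose $\lambda$ with $|d_3|\ge12H^{-4}$. Since $d_3$ does not depend on $\mu$, we can then choose $\mu$ so that $d_2d_3<0$. After exchanging $X$ and $Y$ if necessary, $d_2<0<d_3$. Thus $F(p)<0$ for small $p>0$.

Put $L=4\ln H<1.5H$ and $p_1=4H^4|\theta|<1/L$. By (5),

$$\frac{F(p_1)}{p_1^2}\ge-4|\theta|+2H^{-4}p_1-\tfrac34L^4p_1^2=4|\theta|\,(1-3L^4H^8|\theta|)>0,\tag{32}$$

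because $3L^4<16H^4\le H^8$. Hence $F$ has a zero in $(0,p_1)$.

Now consider the five equations

$$\frac{\xi_1}{x_1}=\frac{\xi_2}{x_2}=\frac{\xi_3}{x_3},\qquad \frac{\zeta_1}{y_1}=\frac{\zeta_2}{y_2}=\frac{\zeta_3}{y_3},\qquad \frac{\xi_1}{x_1}+\frac{\zeta_1}{y_1}=1.\tag{33}$$

After clearing denominators, this system has height at most $H^8$. Its only basic solutions are $(X,0)$ and $(0,Y)$. They are not absolute value permutations of each other, because $d_2\ne0$. Therefore $\Gamma_3(H^8)\le4H^4\omega(H)$. □

For sparsity at most two, padding gives $u_3=v_3=0$, and (28) factors into two logarithms to which (7) applies. So three is the first sparsity at which $\omega$ is needed. For unrestricted sparsity we have the following equivalence. Let $\pi_1,\pi_2,\dots$ denote the primes.

**Theorem 11.** *The following statements are equivalent.*

*(1) Some algorithm computes a positive rational lower bound for $\Gamma(A,b)$ for every integer system.*

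*(2) Some algorithm does the same for $\sigma(A,b)$.*

*(3) Some algorithm computes, for every integer system, a solution that belongs to $S_p$ for all sufficiently small $p$.*

*(4) Some algorithm decides, given $r$ and a homogeneous $\Phi\in\mathbf Z[t_1,\dots,t_r]$, whether $\Phi(\ln\pi_1,\dots,\ln\pi_r)=0$.*

*All four hold if the logarithms of the primes are algebraically independent, as Schanuel's conjecture predicts.*

*Proof.* Assume (4), and list the sparsest solutions. For each pair, $d_j$ is the value of a homogeneous integer polynomial at logarithms of primes. We can therefore find the first nonzero $d_j$ with $j\le k$, or establish that there is none. Numerical evaluation then gives its sign and a positive lower bound for its absolute value. Lemmas 1 and 3 yield (2) and (3). Also, (2) implies (1) because $\sigma\le\Gamma$.

It remains to derive (4) from each of (1) and (3). Let $\Phi$ have degree $d\ge1$, and put

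$$\theta=\Phi(\ln\pi_1,\dots,\ln\pi_r),\qquad G(p)=\Phi(\pi_1^p-1,\dots,\pi_r^p-1).\tag{34}$$

The function $G$ is an explicit integer combination of functions $a^p$ with positive integers $a$, and $G(p)=\theta p^d+O(p^{d+1})$. By bounding its derivative of order $d+1$, we can compute an integer $K$ with $|G(p)-\theta p^d|\le Kp^{d+1}$ on $[0,1]$. Define

$$F_\pm(p)=\pm G(p)+(K+1)(3^p-1)^{d+1}.\tag{35}$$

Since $3^p-1\ge p$, on $[0,1]$ we have

$$F_\pm(p)\ge\pm\theta p^d+p^{d+1},\qquad F_\pm(p)=\pm\theta p^d+O(p^{d+1}).\tag{36}$$

In particular, neither function vanishes identically.

Because $F_\pm(0)=0$, expanding $F_\pm$ expresses it as $\|X\|_p^p-\|Y\|_p^p$ for positive integer vectors $X,Y$ of equal length. Put an additional entry 1 at the start of both. They are then $H$-definable, with $H$ their largest entry. Form the system (9) for each of the two signs.

If $\theta=0$, then $(0,Y)$ is the unique optimal solution of both systems for all $p\in(0,1)$. If $\theta\ne0$, consider the sign with $\pm\theta<0$. In that system, $(X,0)$ is the unique optimal solution for small $p$. Thus (3) implies (4).

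For the same sign, if $|\theta|<1$, then (36) gives a zero of $F_\pm$ in $(0,|\theta|]$. Hence $\Gamma\le|\theta|$, and this also holds trivially when $|\theta|\ge1$. Under (1), compute a common lower bound $g>0$ for the two systems. Then either $\theta=0$ or $|\theta|\ge g$, and numerical evaluation decides which. Thus (1) implies (4).

Finally, under algebraic independence, the algorithm in (4) only has to test whether $\Phi$ is the zero polynomial. □

## 3. Conclusion

For integer systems, an inverse polynomial exponent is enough to make every optimal solution of $(P_p)$ a sparsest solution. The uniqueness and stabilization results of [7, 8] can require an exponentially smaller threshold, even for data in $\{0,\pm1\}$. For separated integral systems with $m\to\infty$ and $\ln H/\ln m\to\infty$, the worst sparse constant is $H^{-(1+o(1))m^2}$.

Some gaps remain. For separated systems that need not be integral, the exponent is determined only within a factor of two. For separated systems with data in $\{0,\pm1\}$, the exponents in Theorems 4 and 9(1) differ by a factor of order $\ln n$. For general systems that are not separated, we prove no unconditional explicit lower bound. By Theorem 11, any computable one would give a decision procedure for homogeneous relations among logarithms of primes.
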